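# Counting Reserved Seats: A Simpler Proof of Dominance in Highly Competitive Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minority reserve (MR) and joint seat allocation (JSA) are two ways of reserving school seats for disadvantaged students. A market is *highly competitive* if MR sends no school more disadvantaged students than it has reserved seats. Faenza, Gupta and Zhang proved that in such a market, when students care only about their school and not their type of seat, every disadvantaged student weakly prefers JSA to MR. We give a one-paragraph proof from the definitions. It keeps the first-rejection step of the original and replaces the rest, which relies on substitutability, consistency and a result of Roth, with a count at one school.

We also give elementary proofs of their two asymptotic sufficient conditions for high competitiveness. These concern markets with a common ranking, equal quotas, many reserved seats per school and uniformly random complete preference lists. When scores come from two fixed normal distributions, their assumptions on market size already suffice, and their condition on the two means can be dropped.

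## 1 Introduction

Selective schools often set seats aside for students who have had fewer opportunities to prepare for admission. The effect of such a policy depends on the order in which seats are filled. Under *minority reserve* (MR), the best disadvantaged applicants take the reserved seats. Under *joint seat allocation* (JSA), they first compete for general seats, which leaves the reserved seats to others.

For a fixed pool of applicants, the second order favors disadvantaged students. In a market with several schools it need not, since a displaced advantaged student may go on to displace a disadvantaged student elsewhere. In their study of New York City's specialized high schools, Faenza, Gupta and Zhang [5] identified a condition that rules this out, called *high competitiveness*, and found that it holds in twelve years of admission data. Their main theorem states that, under this condition, JSA dominates MR for disadvantaged students. In this work, we give a simpler proof of that theorem.

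### 1.1 Main results

As in [5], we assume throughout that students rank schools and are indifferent between types of seats.

**Question 1.** *What is needed to prove that JSA dominates MR in a highly competitive market?*

One property suffices, and it can be read off both definitions: a school with $r$ reserved seats rejects a disadvantaged student only when $r$ better disadvantaged students are applying to it. We use it once for each mechanism and find a school with $r+1$ disadvantaged students under MR (Theorem 1). Preferences, priorities and quotas are arbitrary, exactly as in [5, Theorem 4.2].

The proof in [5] is also short on the page, but it calls on the theory of substitutable choice functions. Ours uses no such theory. It therefore applies to any two deferred acceptance mechanisms with the property above, however they fill their general seats (Corollary 2).

**Question 2.** *Can the sufficient conditions for high competitiveness also be proved by elementary means?*

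Theorems 4.3 and 4.4 of [5] treat large random markets with a common ranking and equal quotas. We derive both from one deterministic lemma and binomial tail bounds (Theorems 4 and 5). In the second, we take the two score distributions to be fixed as the market grows, and we need no condition on their means. Table 1 compares the proofs.

| Result in [5] | Ingredients in [5] | Ingredients here |
|---|---|---|
| Theorem 4.2 (main theorem) | First rejection; substitutability and consistency of the MR choice function; a result of Roth [12] | First rejection; a count at one school |
| Theorem 4.3 | Maximum-load bounds [11]; the Erdős–Rényi limit law [4] | Lemma 3; two binomial tail bounds |
| Theorem 4.4 | Theorem 4.3; convergence of order statistics; a numerical approximation of normal quantiles | Lemma 3; Chebyshev's inequality |

*Table 1. What each proof relies on.*

### 1.2 Related literature

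Deferred acceptance is due to Gale and Shapley [6], and so is the idea of examining the first time a student is rejected by a benchmark school. Roth [12] extended the algorithm to substitutable choice functions. Hafalir, Yenmez and Yildirim [7] introduced minority reserve. They showed that it harms no disadvantaged student, compared with having no reserves, when the reserves are large enough.

The order in which seats are filled was studied by Kominers and Sönmez [8] and by Dur et al. [2, 3], and it is central to the Indian reservation system analyzed by Sönmez and Yenmez [13]. More recently, Noda and Yago [10] showed how rejection chains can reverse comparisons that hold at a single college. Doğan, Imamura and Yenmez [1] compared orders of overlapping reserves for a fixed applicant pool. Liu [9] used a different competition condition, on first choices, to compare minority reserve with majority quotas.

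The closest work is [5], which contains the only earlier proof of the main theorem that we know. We keep two elements of that proof: the choice of the first rejection, and the observation that students who apply to a school up to that point also apply to it under MR. The idea of counting first choices in random markets also comes from [5].

### 1.3 Outline

Section 2 sets up the model and Section 3 defines the two mechanisms. Section 4 answers both questions, and Section 5 concludes. The proof of the main theorem appears in Section 4.1. The remaining proofs are in Appendix A.

## 2 Model and Notations

### 2.1 Matchings

There is a finite set $C$ of schools and a finite set $S$ of students, partitioned into *advantaged* students $S^M$ and *disadvantaged* students $S^m$. Each student $s$ has a strict order $>_s$ on $C\cup\{\emptyset\}$, where $\emptyset$ means being unassigned. Schools ranked above $\emptyset$ are *acceptable* to her.

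Each school $c$ has a strict priority order $>_c$ on $S$ and $q_c$ seats. Of these, $q_c^R$ are *reserved* and $q_c^G=q_c-q_c^R$ are *general*. For $X\subseteq S$, we write $\max(X,>_c,k)$ for the $k$ best members of $X$ under $>_c$, or all of $X$ if $|X|<k$.

A *matching* $\mu$ gives each student $s$ an acceptable school or $\emptyset$, denoted $\mu(s)$, so that the set $\mu(c)$ of students at each school $c$ has size at most $q_c$. A matching $\nu$ *dominates* $\mu$ *for disadvantaged students* if $\nu(s)\ge_s\mu(s)$ for all $s\in S^m$.

### 2.2 Choice functions and deferred acceptance

A *choice function* $\mathcal C_c$ selects at most $q_c$ students from each set $X\subseteq S$. Given one for each school, *deferred acceptance* proceeds in rounds. In each round, every student applies to her favorite acceptable school among those that have not rejected her, if there is one. A school $c$ with applicant set $X$ keeps $\mathcal C_c(X)$ and rejects the others. The first round without a rejection gives the output. Such a round occurs because no school rejects the same student twice.

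Students move down their lists one school at a time, and only when rejected. So a student applies at some point to every school that she likes at least as much as her final assignment. If she applies to $c$ and $c$ never rejects her, she is assigned to $c$.

## 3 Mechanisms

### 3.1 Minority reserve

Given applicants $X$, school $c$ first keeps $R=\max(X\cap S^m,>_c,q_c^R)$. It then keeps $\max(X\setminus R,>_c,q_c-|R|)$. We write $\mu^{\mathtt{MR}}$ for the output of deferred acceptance with these choice functions.

### 3.2 Joint seat allocation

Given applicants $X$, school $c$ first keeps $G=\max(X,>_c,q_c^G)$ and then $R=\max((X\cap S^m)\setminus G,>_c,q_c^R)$. Any seats left go to the best remaining applicants. We write $\mu^{\mathtt{JSA}}$ for the output.

### 3.3 A common property

Under either mechanism, a rejected disadvantaged student was a candidate for $R$ and was not selected. Hence both mechanisms satisfy the following.

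> **(P)** School $c$ rejects a disadvantaged student only if at least $q_c^R$ disadvantaged students who rank above her at $c$ apply to $c$ in the same round.

## 4 Comparison of Mechanisms

### 4.1 Dominance under high competitiveness

Following [5], a market is *highly competitive* if
$$|\mu^{\mathtt{MR}}(c)\cap S^m|\le q_c^R\qquad\text{for all }c\in C.$$

**Theorem 1** ([5, Theorem 4.2]). *In every highly competitive market, $\mu^{\mathtt{JSA}}$ dominates $\mu^{\mathtt{MR}}$ for disadvantaged students.*

*Proof.* Otherwise, there is a first round of JSA in which some disadvantaged student $s$ is rejected by her MR school $c=\mu^{\mathtt{MR}}(s)$. By (P), $q_c^R$ disadvantaged students who rank above $s$ at $c$ apply to $c$ in that round. None of them was rejected by her own MR school in an earlier round, so each likes $c$ at least as much as her MR assignment (possibly $\emptyset$), and therefore applies to $c$ under MR as well. Hence the $q_c^R$ best disadvantaged students who ever apply to $c$ under MR all rank above $s$. By (P), $c$ never rejects these students under MR. Together with $s$, they are $q_c^R+1$ disadvantaged students in $\mu^{\mathtt{MR}}(c)$, contradicting high competitiveness. ∎

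The proof in [5] aims for a different contradiction, namely that JSA should have kept $s$. For this it identifies $\mu^{\mathtt{MR}}(c)$ with the set that $c$ would choose if all its applicants, from all rounds, arrived at once. That identity is quoted from [12], and it rests on the substitutability and consistency of the MR choice function, established in [5, Proposition 3.3]. The count above never applies a choice function to a hypothetical pool, so it needs none of these three facts.

The argument uses nothing about the mechanisms except (P), and it invokes high competitiveness only at the end. Say that a disadvantaged student $s$ is *beyond the reserve* in $\mu$ if $\mu(s)$ is a school $c$ and at least $q_c^R$ disadvantaged students in $\mu(c)$ rank above her at $c$.

**Corollary 2.** *Let $\mu$ and $\nu$ be the outputs of deferred acceptance, in the same market, under any two collections of choice functions satisfying (P). Then $\nu$ dominates $\mu$ for disadvantaged students if and only if $\nu(s)\ge_s\mu(s)$ for every student $s$ who is beyond the reserve in $\mu$.*

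In any market, then, whether JSA dominates MR is decided by the disadvantaged students who hold general seats under MR. High competitiveness says that there are none.

### 4.2 Sufficient conditions for high competitiveness

From now on there are $n$ schools, all with the same priority order and the same quotas $q$, $q^R$ and $q^G=q-q^R$. We begin with a deterministic criterion.

**Lemma 3.** *Let $D$ consist of the $|D|$ best disadvantaged students. Let $A$ be a set of advantaged students, each ranked above every student in $S^m\setminus D$. Suppose that no school is the first choice of more than $q^R$ members of $D$. Then the market is highly competitive if either of the following holds:*

*(i) every school is the first choice of at least $q^G$ members of $A$;*

*(ii) every student finds every school acceptable, $|S^m|\ge nq^R$, and $|A|>nq^G$.*

As in [5], such a market is *homogeneously random* if the preference lists are uniformly random permutations of $C$, independent of each other and of the priority order. We consider families of these markets with $n\to\infty$. Logarithms are natural, and non-integer ranks may be rounded either way.

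**Theorem 4** ([5, Theorem 4.3]). *Fix $\epsilon\in(0,1)$, and consider homogeneously random markets with $q-1>q^R>n\log n$. Let*
$$r_M=n\log n+q^Gn\log\log n,\qquad r_m=(1-\epsilon)q^Rn.$$
*Suppose that the $r_M$-th best advantaged student exists and ranks above the $r_m$-th best disadvantaged student. Then the market is highly competitive with probability $1-O(1/\log n)$.*

Our estimates are uniform in $q^G$, whereas the limit law of [4] is stated for a fixed number of balls per bin.

In the next result, students are ranked by independent scores, called *potentials*. Each of the two groups has its own normal distribution, with positive variance, which does not change with $n$.

**Theorem 5** (cf. [5, Theorem 4.4]). *Fix $\epsilon>0$, and consider homogeneously random markets with normal potentials as above and $q-1>q^R>n\log n$. Suppose that*
$$p_M=\frac{n\log n+(q^G-1)n\log\log n}{|S^M|}\qquad\text{and}\qquad p_m=\frac{(1+\epsilon)q^Rn}{|S^m|}$$
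*are less than $1$, and that $p_m$ is bounded away from $0$. Then the market is highly competitive with probability $1-O(1/\log n)$.*

The statement in [5] also requires a lower bound on the difference of the two means. We can omit it because of the assumptions on market size. They force the number of advantaged students per general seat to grow without bound, while the number of disadvantaged students per reserved seat stays bounded.

## 5 Conclusion and Discussion

The dominance of JSA over MR in highly competitive markets follows from the guarantee (P) alone. If a disadvantaged student lost her MR school under JSA, then MR would have exceeded the reservation quota at some school. How general seats are filled plays no role.

The results on random markets are narrower. They are asymptotic, and Theorem 5 uses both complete preference lists and fixed score distributions. It does not say that the gap between the groups is irrelevant in a city with eight schools. There, high competitiveness can be checked on the data, as is done in [5].

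## A Missing Proofs

### A.1 From Section 4.1

*Proof of Corollary 2.* Necessity is clear. Suppose that $\nu$ does not dominate $\mu$ for disadvantaged students. Repeat the proof of Theorem 1 with $\mu$ in place of $\mu^{\mathtt{MR}}$ and $\nu$ in place of $\mu^{\mathtt{JSA}}$. It yields a disadvantaged student $s$ who is rejected by $c=\mu(s)$ in the run producing $\nu$, and $q_c^R$ disadvantaged students in $\mu(c)$ who rank above her. Thus $s$ is beyond the reserve in $\mu$, and $\mu(s)>_s\nu(s)$. ∎

### A.2 From Section 4.2

*Proof of Lemma 3.* We consider the run of MR and write $\mu=\mu^{\mathtt{MR}}$.

No member of $D$ is ever rejected. Indeed, in the first round in which one is rejected, members of $D$ are still applying to their first choices. By (P), the rejecting school also has $q^R$ better disadvantaged applicants, and they lie in $D$. It is then the first choice of $q^R+1$ members of $D$, contrary to assumption.

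Now suppose that some $\mu(c)$ contains more than $q^R$ disadvantaged students, and hence fewer than $q^G$ advantaged ones. Members of $D$ receive their first choices, so $\mu(c)$ contains a student $s\in S^m\setminus D$. She ranks below all of $A$.

We claim that $c$ rejects no member of $A$. Otherwise, the best student $a$ whom $c$ ever rejects ranks above $s$. In the round in which $a$ is rejected, $c$ keeps its reserved set $R$ and a set $N$ of $q-|R|\ge q^G$ further students, all ranked above $a$. Since $c$ never rejects anyone above $a$, we have $N\subseteq\mu(c)$, so $N$ contains a disadvantaged student. All members of $R$ rank above that student, and hence above $a$. Thus $R\cup N$ consists of $q$ students above $a$ who all stay at $c$. This leaves no seat for $s$, and the claim follows.

In case (i), the claim puts at least $q^G$ advantaged students in $\mu(c)$, a contradiction.

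In case (ii), the claim shows that all of $A$ is assigned, because $c$ is acceptable to everyone. At least $nq^R$ disadvantaged students are assigned as well. This is clear if all of $S^m$ is assigned. If not, some disadvantaged student is rejected by every school. By (P), every school then receives at least $q^R$ disadvantaged applicants and never rejects the $q^R$ best it ever receives. In total more than $nq$ students are assigned, a contradiction. ∎

The next two proofs share one estimate. Suppose that $q^R>n\log n$ and that, for each school $c$, the number $Y_c$ of members of $D$ with first choice $c$ is binomial with mean at most $(1-\delta)q^R$, where $\delta\in(0,1)$. Its variance is at most $q^R$, so Chebyshev's inequality and a union bound give
$$\Pr[\,Y_c>q^R\text{ for some }c\,]\le\frac{n\,q^R}{(\delta q^R)^2}\le\frac1{\delta^2\log n}.\tag{1}$$

*Proof of Theorem 4.* Fix the priority order. Let $D$ be the set of disadvantaged students ranked strictly above the $r_m$-th, and let $A$ be the $\lfloor r_M\rfloor$ best advantaged students. By hypothesis, $A$ ranks above $S^m\setminus D$. Since $|D|\le r_m$, estimate (1) applies with $\delta=\epsilon$.

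It remains to check condition (i) of Lemma 3. Put $L=\log n$ and $k=q^G-1\ge1$. Take $n$ large enough that $\log L\ge1$ and $2e\log L\le L$. The number $Z_c$ of members of $A$ with first choice $c$ is binomial, and its mean $\lambda$ satisfies
$$k<L+(k+1)\log L-1\le\lambda\le L+2k\log L.$$
We use the standard Chernoff bound. With $z=k/\lambda<1$, Markov's inequality gives
$$\Pr[Z_c\le k]\le z^{-k}\,\mathbb E\big[z^{Z_c}\big]\le z^{-k}e^{-\lambda(1-z)}=e^{-\lambda}\Big(\frac{e\lambda}{k}\Big)^k.$$
The bounds on $\lambda$ give $e^{-\lambda}\le e/(nL^{k+1})$ and $e\lambda/(kL)\le 1+e/k$. Therefore
$$\Pr[\,Z_c<q^G\text{ for some }c\,]\le\frac eL\Big(1+\frac ek\Big)^k\le\frac{e^{1+e}}{\log n}.$$
So the hypotheses of Lemma 3, with condition (i), hold with probability $1-O(1/\log n)$. ∎

*Proof of Theorem 5.* The assumptions on $p_m$ and $p_M$ give a constant $K\ge1$ such that
$$nq^R\le|S^m|\le Knq^R\qquad\text{and}\qquad|S^M|\ge nq^G\log\log n.$$
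Choose a threshold $\tau$, independent of $n$, that a disadvantaged student's potential exceeds with probability $1/(2K)$. An advantaged student's potential exceeds $\tau$ with some constant probability $\beta>0$. Let $D$ and $A$ be the sets of disadvantaged and advantaged students, respectively, whose potentials exceed $\tau$. Then $D$ consists of the best disadvantaged students, and $A$ ranks above $S^m\setminus D$.

Each $Y_c$ is binomial with mean $|S^m|/(2Kn)\le q^R/2$, so (1) applies with $\delta=1/2$. The size of $A$ is binomial with mean $\lambda=\beta|S^M|$, and $\lambda\ge2nq^G$ for large $n$. By Chebyshev's inequality,
$$\Pr[\,|A|\le nq^G\,]\le\Pr[\,|A|\le\lambda/2\,]\le\frac4\lambda\le\frac2n.$$
So the hypotheses of Lemma 3, with condition (ii), hold with probability $1-O(1/\log n)$. ∎
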